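# A proper version of the time-dependent concordance for crossing survival curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antolini's time-dependent concordance is widely used to evaluate survival models whose predicted curves cross, and the time-dependent Uno's C-index estimates it from censored data. The measure is not proper: a wrong model can score higher than the true one. We show that it can be made proper without changing its value for any calibrated model or any model with ordered curves. The correction uses only the status of two individuals at the times where their predicted curves meet. For a single crossing, it is the only possible correction. For several crossings, the terms interact through a doubly stochastic matrix, and propriety follows from the Hoffman–Wielandt inequality. It follows that even the uncorrected measure never ranks a calibrated model or a fixed risk score above the truth. We also give a strongly consistent estimator for right-censored data.

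## 1 Introduction

Flexible survival models can predict that one individual is the more likely to have failed by an early time, and another by a late time. Harrell's C-index [1] and Uno's censoring-adjusted version [2] give each individual a single risk score, so they cannot assess such a prediction. Antolini et al. [3] proposed comparing the two predicted survival curves at the first event in the pair. Faruk, Palczewski and Aivaliotis [4] combined this with inverse probability of censoring weighting (IPCW), proved convergence of the resulting time-dependent Uno's C-index, and used it to tune models.

A measure used for tuning should be *proper*, that is, maximised by the true model [5]. Rindt et al. [6] showed that Antolini's measure is not. The closest positive result is due to Gandy and Matcham [7]. They proved that a concordance index which compares risk scores at the first event is maximised exactly by the scores that order individuals as the true hazards do. They therefore recommend comparing hazards instead of survival probabilities. Their index has a different value at the true model, and it does not assess which of two individuals is the more likely to be alive at a given time. For the propriety and optimisation of indices based on a fixed risk score, see [8, 9].

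We ask whether the quantity estimated in [4] can be kept. *Is there a proper score for pairs of individuals which gives the true model exactly its Antolini concordance?*

We construct such a score (Theorem 1). The true distribution may be any continuous one, and the predicted curves may cross any bounded number of times. For a pair of curves crossing once, the score is unique (Theorem 3). It depends on the second event of the pair, which places it outside the class studied in [7].

The construction also limits how the original measure can fail. Faruk et al. observed in a simulation that their index was mostly above Uno's C-index evaluated at fixed times. For the true model, this inequality always holds at the population level. More generally, a model can outscore the truth only if it is miscalibrated at the times where its own curves meet (Corollary 2).

Section 2 introduces the corrected measure and states the results. Section 3 works out two examples exactly, and Section 4 is a discussion. The proofs are in the Appendix.

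## 2 Discrimination measures

Individual $i$ has covariates $Z_i$, event time $T_i\in(0,\infty)$, censoring time $D_i$ and observed time $X_i=T_i\wedge D_i$. Follow-up ends at $T_{\max}\in(0,\infty]$. We assume throughout:

- **(R1)** The triples $(Z_i,T_i,D_i)$ are i.i.d.
- **(R2)** $D_i$ is independent of $(Z_i,T_i)$ and has tail function $G(t)=\mathbb P(D_i>t)$.
- **(R3)** The true curves $S^*(t;z)=\mathbb P(T_i>t\mid Z_i=z)$ are continuous on $[0,T_{\max})$, and $\pi:=\mathbb P(T_i\wedge T_j<T_{\max})>0$ for $i\ne j$.

A *survival model* is a measurable function $S(t;z)\in[0,1]$ that is continuous and non-increasing in $t\in[0,T_{\max})$, with $S(0;z)=1$. It is fixed independently of the test data. We write $S_i=S(\cdot\,;Z_i)$.

The model is *calibrated* if $\mathbb P(T_i>t\mid S_i)=S_i(t)$ for $t<T_{\max}$, where the conditioning is on the whole predicted curve. The true model is calibrated, as is the true conditional survival function given any subset of the covariates.

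The model is *ordered* if any two of its curves are either identical or strictly ordered throughout $(0,T_{\max})$. Proportional hazards models with a positive baseline hazard are ordered.

### 2.1 Time-Dependent Concordance

We use the population measure of [4], with the usual half credit for tied predictions:

$$
C(S)=\mathbb E\Big[I_{\{S_i(T_i)<S_j(T_i)\}}+\tfrac12I_{\{S_i(T_i)=S_j(T_i)\}}\;\Big|\;T_i<T_j,\ T_i<T_{\max}\Big].
$$

Define

$$
O_{ij}=\{t\in(0,T_{\max}):S_i(t)<S_j(t)\},\qquad 
h_{ij}=\operatorname{sgn}(T_j-T_i)\,I_{\{T_i\wedge T_j\in O_{ij}\}}.
$$

The conditioning event above has probability $\pi/2$. Exchanging $i$ and $j$ on the event $T_j<T_i$ gives

$$
C(S)=\frac12+\frac{\mathbb E[h_{ij}]}{\pi}. \tag{1}
$$

We write $h^*_{ij}$ for $h_{ij}$ computed from $S^*$.

### 2.2 Crossing-Corrected Concordance

The components of the open set $O_{ij}$ will be called the *spells* of the ordered pair $(i,j)$. Let $\mathcal S_K$ be the class of models in which every pair has at most $K$ spells. Any model that is piecewise linear or piecewise exponential on a fixed finite grid belongs to some $\mathcal S_K$.

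Fix a pair and list its spells in increasing order as $(\alpha_1,\beta_1),\dots,(\alpha_m,\beta_m)$. If the last spell reaches $T_{\max}$, set $\beta_m=\infty$, with the convention $S_i(\infty)=S_j(\infty)=0$. At each endpoint $t$ the two curves then have a common height $s(t)$. Put

$$
a_k=1-s(\alpha_k),\qquad b_k=1-s(\beta_k).
$$

For $t$ in the $k$th spell we have $s(\alpha_k)\ge S_j(t)>S_i(t)\ge s(\beta_k)$. Hence

$$
a_1<b_1\le a_2<b_2\le\dots\le a_m<b_m. \tag{2}
$$

When all these inequalities are strict, define

$$
p_k=(b_k-a_k)\prod_{l\ne k}\frac{b_l-a_k}{a_l-a_k},\qquad
q_l=(b_l-a_l)\prod_{k\ne l}\frac{b_l-a_k}{b_l-b_k},\qquad
M_{kl}=\frac{p_kq_l}{(b_l-a_k)^2}. \tag{3}
$$

Otherwise, for each equality $b_k=a_{k+1}$, set $M_{k+1,k}=1$ and set the rest of that row and column to zero. Then delete all such pairs $b_k,a_{k+1}$ and obtain the remaining entries by applying (3) to the remaining numbers. Lemma A1 shows that $M$ is doubly stochastic. For a single spell, $M_{11}=1$.

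Let $r_i(t)=S_i(t)-I_{\{T_i>t\}}$ be the residual of individual $i$. It vanishes at $t=0$ and $t=\infty$. The correction for the pair is

$$
\begin{aligned}
\Delta_{ij}={}&\sum_{k=1}^m\big[s\,(r_i-r_j)-r_ir_j\big](\alpha_k)
+\sum_{k=1}^m\big[s\,(r_j-r_i)-r_ir_j\big](\beta_k)\\
&+2\sum_{k,l=1}^mM_{kl}\,r_j(\alpha_k)\,r_i(\beta_l),
\end{aligned} \tag{4}
$$

with $\Delta_{ij}=0$ if there are no spells. The *crossing-corrected concordance* of $S\in\mathcal S_K$ is

$$
C^\sharp(S)=C(S)+\frac{\mathbb E[\Delta_{ij}]}{\pi}. \tag{5}
$$

**Theorem 1 (Propriety of the Crossing-Corrected Concordance).** *Let $S\in\mathcal S_K$ for some $K$.*

1. *We have $C^\sharp(S)\le C(S^*)$. The inequality holds pair by pair:*
$$
\mathbb E[h_{ij}+\Delta_{ij}\mid Z_i,Z_j]\le\mathbb E[h^*_{ij}\mid Z_i,Z_j]\quad\text{a.s.}
$$
2. *If $S$ is calibrated or ordered, then $C^\sharp(S)=C(S)$. In particular, if $S^*$ has a bounded number of spells, then*
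$$
C^\sharp(S)\le C^\sharp(S^*)=C(S^*).
$$
3. *Suppose that the true curves are strictly decreasing and that $C^\sharp(S)=C(S^*)$. Then, almost surely, $S_i(t)<S_j(t)$ at all but finitely many of the times $t<T_{\max}$ for which $S^*_i(t)<S^*_j(t)$.*

Part 3 says that a model can attain the best score only by ordering the survival probabilities correctly at essentially every time where they differ.

### 2.3 Relationship between the Corrected and Uncorrected Measures

Define the calibration error of a model by

$$
\eta(S)=\mathbb E\Big[\sup_{t<T_{\max}}\big|\mathbb P(T_i>t\mid S_i)-S_i(t)\big|\Big].
$$

**Corollary 2 (Models that Cannot Outscore the Truth).**

1. *Every calibrated model and every ordered model satisfies $C(S)\le C(S^*)$, with no restriction on the number of spells.*
2. *Every $S\in\mathcal S_K$ satisfies*
$$
C(S)-C(S^*)\le-\frac{\mathbb E[\Delta_{ij}]}{\pi}\le\frac{4K}{\pi}\,\eta(S)\big(1+\eta(S)\big).
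$$

**Remark 1.** By part 1, adding covariates never lowers the time-dependent concordance of a correctly specified model. This is the analogue of a known property of proper scoring rules [10].

A fixed risk score $\mu(z)$ ranks individuals in the same way as the ordered model $\exp(-te^{\mu(z)})$. Its population Uno's C-index is therefore at most $C(S^*)$. Taking $\mu(z)=-S^*(t_0;z)$ for any fixed $t_0$ proves, for the true model, the inequality seen in Simulation 3 of [4].

**Remark 2.** Let $T_{\max}=\infty$ and $U_i=1-S_i^*(T_i)$. Equation (1) and Lemma A3 give $C(S^*)=\frac12+2\,\mathbb P(T_i<T_j,\,U_j<U_i)$. Equivalently,

$$
C(S^*)=1-\tfrac12\,\tau(T_i,U_i),
$$

where $\tau$ is Kendall's rank correlation. The value that the correction preserves thus measures how little of the ordering of event times is left to the residual $U_i$, which is independent of the covariates.

### 2.4 Uniqueness of the Correction

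In this subsection $T_{\max}=\infty$. Then $C^\sharp(S)$ is the expectation of the *credit*

$$
\kappa=\tfrac12\big(1+h_{12}+h_{21}+\Delta_{12}+\Delta_{21}\big)
$$

awarded to the pair $\{1,2\}$. For independent event times with continuous distribution functions $F_1,F_2$, let

$$
V(F_1,F_2)=\tfrac12\,\mathbb E[1+h^*_{12}+h^*_{21}].
$$

This is the expected credit that Antolini's rule gives to the true pair of curves. Theorem 1 says that $\mathbb E[\kappa]\le V(F_1,F_2)$, with equality when the predicted curves are the true ones.

**Theorem 3 (Uniqueness for a Single Crossing).** *Let $S_1,S_2$ be continuous and strictly decreasing from $1$ to $0$, with $S_1<S_2$ on $(0,c)$ and $S_1>S_2$ on $(c,\infty)$. Then, almost surely,*

$$
\kappa=I_{\{T_1\le c,\ T_1<T_2\}}+I_{\{T_1>c,\ T_2<T_1\}}-\big(S_1(c)-I_{\{T_1>c\}}\big)^2. \tag{6}
$$

*Let $\kappa'(T_1,T_2)$ be any bounded measurable credit such that $\mathbb E[\kappa']\le V(F_1,F_2)$ for all continuous $F_1,F_2$, with equality for $F_i=1-S_i$. Then $\kappa'=\kappa$ almost surely under the predicted distributions.*

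Rule (6) has a simple description. Take the individual who is initially predicted to be at higher risk. Compare the two curves at that individual's event time, whether or not it comes first. Then subtract that individual's Brier score [11] at the crossing time.

**Remark 3.** Write $s=S_1(c)$, and suppose that individual 2 fails first, before $c$. The credit is $-s^2$ if $T_1\le c$ and $2s-s^2$ if $T_1>c$. By uniqueness, no bounded credit based only on the time and identity of the first event can be proper and retain Antolini's value at the truth.

### 2.5 Estimation from Censored Data

Let $\widehat G_n$ estimate $G$. The time-dependent Uno's C-index of [4], with half credit for ties, is

$$
\widehat C^w_n=\frac{\sum_{i\ne j}w_{ij}\big(I_{\{S_i(T_i)<S_j(T_i)\}}+\frac12I_{\{S_i(T_i)=S_j(T_i)\}}\big)}{\sum_{i\ne j}w_{ij}},
\qquad
w_{ij}=\frac{I_{\{T_i<D_i,\ T_i<X_j,\ T_i<T_{\max}\}}}{\widehat G_n^2(T_i)}.
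$$

Define $\widehat\Delta_{ij}$ by (4), using the residuals

$$
\widehat r_i(t)=S_i(t)-\frac{I_{\{X_i>t\}}}{\widehat G_n(t)},\qquad 0<t<T_{\max},
$$

and $\widehat r_i(0)=\widehat r_i(\infty)=0$. Our estimator is

$$
\widehat C^\sharp_n=\widehat C^w_n+\frac{\sum_{i\ne j}\widehat\Delta_{ij}}{2\sum_{i\ne j}w_{ij}}.
$$

For an ordered model, it is exactly Uno's C-index.

**Theorem 4 (Convergence of the Estimator).** *Let $S\in\mathcal S_K$. Suppose that $G(T_{\max}-)>0$ and that $\sup_{t<T_{\max}}|\widehat G_n(t)-G(t)|\to0$ a.s. Then $\widehat C^\sharp_n\to C^\sharp(S)$ a.s.*

**Remark 4.** Suppose, as in the experiments of [4], that times are periods $1,\dots,L$ and that everyone is administratively censored in period $L$. Subtract an independent uniform variable on $(0,1)$ from each event time, subtract $1$ from each censoring time, and use the horizon $L-1$. This preserves the event $\{T_i<D_i\}$ and can be carried out on the observed data.

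The new true curves are the linear interpolants of the discrete ones. Theorems 1 and 4 and Corollary 2 therefore apply to linearly interpolated predictions, all of which lie in $\mathcal S_L$. We make no claim for the index that compares curves only at the ends of periods.

## 3 Exact Examples

Both examples use $T_{\max}=\infty$.

### 3.1 Example 1: Selecting the Crossing Time

Consider two equally likely groups, and let $\lambda=(\log2)/3$. Group 1 has hazard $2\lambda$ before time $1$ and $\lambda$ afterwards. Group 2 has hazard $\lambda$ before time $1$ and $2\lambda$ afterwards. The hazards cross at time $1$, and the survival curves cross at time $2$.

Consider a model whose two curves cross once, at time $c$ and height $s$, with group 1 initially at higher risk. A pair from the same group receives credit $1/2$. In a mixed pair, the first event has tail function $2^{-t}$ and belongs to the group with the higher hazard with probability $2/3$. Writing $\sigma=2^{-\min(2c,\,c+1)/3}$ for the true survival probability of group 1 at $c$, we obtain from (6)

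$$
C=\frac7{12}-\frac16\Big|2^{-c}-\frac12\Big|,\qquad 
C^\sharp=C+\frac12\big(\sigma^2-2^{-c}\big)-\frac12(s-\sigma)^2 .
$$

The table gives each model its most favourable height, $s=\sigma$.

| Predicted crossing time $c$ | 0.5 | 1 | 1.5 | 2 (true) | 3 |
|---|---|---|---|---|---|
| $C$ | 0.5488 | **0.5833** | 0.5589 | 0.5417 | 0.5208 |
| $C^\sharp$ | 0.5102 | 0.5318 | 0.5396 | **0.5417** | 0.5371 |

Tuning by $C$ selects half the true crossing time. Tuning by $C^\sharp$ selects the true crossing time, where the two measures agree.

### 3.2 Example 2: Interaction between Crossings

Let two predicted curves cross twice, at heights $0.55$ and $0.45$, with individual 1 initially at higher risk. Suppose that individual 1 in fact always fails before the first crossing and individual 2 always fails after the second. Then $V(F_1,F_2)=1$, so a credit with the properties in Theorem 1 cannot exceed $1$.

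| Correction | Credit |
|---|---|
| Sum of the two single-crossing corrections | 1.395 |
| Formula (4) with the identity matrix in place of $M$ | 1.0925 |
| Formula (4) with the weights (3) | 0.89 |

Here the pair $(1,2)$ has two spells, with $M_{12}=M_{21}=81/121$, and the corrections are $\Delta_{12}=-0.01$ and $\Delta_{21}=-0.21$. Treating either the crossings or the spells separately in this way destroys propriety.

## 4 Discussion

Antolini's measure can be made proper without replacing survival probabilities by hazards. The corrected measure agrees with the original for calibrated and ordered models, and it can be estimated with the same censoring weights. The price is that a pair must be followed beyond its first event, and Theorem 3 shows that this is unavoidable.

For a miscalibrated model, $C^\sharp$ is an expected score and no longer a probability. It is not strictly proper, because it depends only on the order of the predicted curves and on their heights where they meet. We have defined it for models with a bounded number of spells, and we claim uniqueness only for a single crossing. Its finite-sample variance has not been studied here, and may matter when fitted curves cross often or the censoring weights are large.

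## Appendix A: Proofs

We use two results on real symmetric $m\times m$ matrices. Eigenvalues are listed in increasing order, and $\|\cdot\|_F$ is the Frobenius norm.

- **Hoffman–Wielandt inequality** [12; 13, Section 6.3]. $\sum_k(\lambda_k(\mathbf A)-\lambda_k(\mathbf B))^2\le\|\mathbf A-\mathbf B\|_F^2$.
- **Interlacing** [13, Section 4.3]. For every vector $v$, $\lambda_k(\mathbf A)\le\lambda_k(\mathbf A+vv^\top)\le\lambda_{k+1}(\mathbf A)$, where $\lambda_{m+1}=\infty$.

### A.1 The Weight Matrix

The first step of the next proof is the classical reconstruction of a rank-one update from its eigenvalues; see [14, 15].

**Lemma A1.** *Under (2), the matrix $M$ is doubly stochastic. For all $x_1\le\dots\le x_m$ and $y_1\le\dots\le y_m$,*

$$
Q:=\sum_{k,l}M_{kl}\big((x_k-a_k)-(y_l-b_l)\big)^2\ \ge\ 
H:=\sum_{k=1}^m(x_k-y_k)_+^2+\sum_{k=1}^{m-1}(y_k-x_{k+1})_+^2 .
$$

*Proof.* Suppose first that the inequalities in (2) are strict, so that $p_k,q_l>0$. Partial fractions give

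$$
\phi(z):=\prod_{k}\frac{z-b_k}{z-a_k}=1-\sum_k\frac{p_k}{z-a_k}.
$$

The product shows that $\phi(b_l)=0$ and $\phi'(b_l)=1/q_l$. Thus

$$
\sum_k\frac{p_k}{b_l-a_k}=1,\qquad\sum_k\frac{p_k}{(b_l-a_k)^2}=\frac1{q_l}.
$$

Put $\mathbf A=\operatorname{diag}(a_k)$, $v=(\sqrt{p_k})_k$ and $f_l=\big(\sqrt{p_kq_l}/(b_l-a_k)\big)_k$. The two identities give $v^\top f_l=\sqrt{q_l}$ and $\|f_l\|=1$. It follows that

$$
(\mathbf A+vv^\top)f_l=b_lf_l,\qquad M_{kl}=(e_k^\top f_l)^2, \tag{7}
$$

where $e_k$ is the $k$th coordinate vector. The $b_l$ are distinct, so the $f_l$ form an orthonormal basis.

If $b_k=a_{k+1}$, take $v_{k+1}=0$ and $f_k=e_{k+1}$, and apply the construction to the remaining coordinates. In all cases (7) holds for an orthonormal basis $(f_l)$. Hence $M$ is doubly stochastic.

Now let $\mathbf B=\mathbf A+vv^\top$, $\mathbf X=\operatorname{diag}(x_k)$ and $\mathbf Y=\sum_ly_lf_lf_l^\top$. Then

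$$
e_k^\top\big[(\mathbf X-\mathbf A)-(\mathbf Y-\mathbf B)\big]f_l=\big((x_k-a_k)-(y_l-b_l)\big)\,e_k^\top f_l .
$$

Squaring and summing over $k,l$, and applying the Hoffman–Wielandt inequality, gives

$$
Q=\|\mathbf X+vv^\top-\mathbf Y\|_F^2\ge\sum_k\big(\lambda_k(\mathbf X+vv^\top)-y_k\big)^2 .
$$

By interlacing, $\lambda_k(\mathbf X+vv^\top)\in[x_k,x_{k+1}]$, with $x_{m+1}=\infty$. The last sum is therefore at least $\sum_k\operatorname{dist}(y_k,[x_k,x_{k+1}])^2=H$. ∎

### A.2 A Single Pair of Individuals

Whenever $S_i(t)=S_j(t)=s$, checking the four possible statuses at $t$ gives

$$
s\,(r_i(t)-r_j(t))-r_i(t)r_j(t)=I_{\{T_i\le t<T_j\}}-r_j(t)^2 .
$$

Put $\xi_k=I_{\{T_2\le\alpha_k\}}$ and $\zeta_k=I_{\{T_1\le\beta_k\}}$. Since $M$ is doubly stochastic, (4) for the pair $(1,2)$ becomes

$$
\Delta=\sum_k\Big(I_{\{T_1\le\alpha_k<T_2\}}+I_{\{T_2\le\beta_k<T_1\}}\Big)-\sum_{k,l}M_{kl}\big((\xi_k-a_k)-(\zeta_l-b_l)\big)^2. \tag{8}
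$$

In this subsection, $T_1,T_2$ are independent with continuous distribution functions $F_1,F_2$ on $(0,\infty)$. The variables $U_i=F_i(T_i)$ are independent and uniform on $(0,1)$. Define

$$
W=\{T_1<T_2,\ U_2<U_1\},\qquad W'=\{T_2<T_1,\ U_1<U_2\}.
$$

For an open set $O$, write $h_O=\operatorname{sgn}(T_2-T_1)I_{\{T_1\wedge T_2\in O\}}$.

**Lemma A2.** *Take any $0\le\alpha_1<\beta_1\le\dots\le\alpha_m<\beta_m\le\infty$ and any numbers satisfying (2). Define $\Delta$ by (8), and put*

$$
O=\bigcup_k(\alpha_k,\beta_k),\qquad R=\bigcup_k\{T_2>\alpha_k,\ T_1\le\beta_k\}.
$$

*Let $Q,H$ be as in Lemma A1, with $x_k=F_2(\alpha_k)$ and $y_k=F_1(\beta_k)$. Then*

$$
2\,\mathbb P(W)-\mathbb E[h_O+\Delta]=2\,\mathbb P(W\setminus R)+2\,\mathbb P(W'\cap R)+(Q-H)\ \ge\ 0. \tag{9}
$$

*Proof.* For each $k$, almost surely,

$$
h_{(\alpha_k,\beta_k)}+I_{\{T_1\le\alpha_k<T_2\}}+I_{\{T_2\le\beta_k<T_1\}}
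=(\zeta_k-\xi_k)^2-2I_{\{\alpha_k<T_2<T_1\le\beta_k\}}. \tag{10}
$$

Indeed, both sides take the following values, according to the positions of the event times relative to $(\alpha_k,\beta_k)$.

| | $T_2$ before | $T_2$ inside | $T_2$ after |
|---|---|---|---|
| $T_1$ before | 0 | 1 | 1 |
| $T_1$ inside | 0 | $\operatorname{sgn}(T_2-T_1)$ | 1 |
| $T_1$ after | 1 | 0 | 0 |

The events in the last indicator of (10) are disjoint, and their union is $R\cap\{T_2<T_1\}$.

Let $\Sigma=\sum_k(\operatorname{Var}\xi_k+\operatorname{Var}\zeta_k)$. Independence of $T_1,T_2$ and double stochasticity of $M$ give

$$
\mathbb E\sum_k(\zeta_k-\xi_k)^2=\sum_k(y_k-x_k)^2+\Sigma,\qquad
\mathbb E\sum_{k,l}M_{kl}\big((\xi_k-a_k)-(\zeta_l-b_l)\big)^2=Q+\Sigma .
$$

The variances cancel when (10) is summed over $k$ and combined with (8):

$$
\mathbb E[h_O+\Delta]=\sum_k(y_k-x_k)^2-Q-2\,\mathbb P(R,\ T_2<T_1). \tag{11}
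$$

Up to a null set, $R\cap\{U_2<U_1\}$ is the union of the events $E_k=\{x_k<U_2<U_1\le y_k\}$. The sequences $(x_k)$ and $(y_k)$ are non-decreasing, so the indices $k$ for which $E_k$ occurs are consecutive. The indicator of the union is therefore $\sum_kI_{E_k}-\sum_{k<m}I_{E_k\cap E_{k+1}}$. Each of these events is a triangle in the $(U_1,U_2)$ plane, so

$$
2\,\mathbb P(R,\ U_2<U_1)=\sum_k(y_k-x_k)_+^2-\sum_{k<m}(y_k-x_{k+1})_+^2=\sum_k(y_k-x_k)^2-H .
$$

Substituting into (11),

$$
\begin{aligned}
\mathbb E[h_O+\Delta]&=2\,\mathbb P(R,\ U_2<U_1)-2\,\mathbb P(R,\ T_2<T_1)-(Q-H)\\
&=2\,\mathbb P(W\cap R)-2\,\mathbb P(W'\cap R)-(Q-H).
\end{aligned}
$$

This is the identity in (9). The inequality follows from Lemma A1. ∎

**Lemma A3.** *For $O^*=\{t>0:F_1(t)>F_2(t)\}$, we have $\mathbb E[h_{O^*}]=2\,\mathbb P(W)$.*

*Proof.* Let $(\alpha,\beta)$ be a component of $O^*$. Apply Lemma A2 to this single interval, with $a=F_1(\alpha)=F_2(\alpha)$ and $b=F_1(\beta)=F_2(\beta)$. Then $Q=H=0$. Each of the two sums in (8) has mean $a(1-a)+b(1-b)$, so $\mathbb E[\Delta]=0$.

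On $W'\cap R$ we would have $T_2\in(\alpha,\beta)$ and $F_2(T_2)=U_2>U_1\ge F_1(T_2)$, which is impossible. Hence $\mathbb E[h_{(\alpha,\beta)}]=2\,\mathbb P(W\cap R)$.

On $W$, every $t\in[T_1,T_2]$ satisfies $F_1(t)\ge U_1>U_2\ge F_2(t)$. So $[T_1,T_2]$ lies in one component of $O^*$, and the event $R$ occurs for that component only. Summing over the components, by dominated convergence, proves the claim. ∎

In particular,

$$
V(F_1,F_2)=\tfrac12+\mathbb P(W)+\mathbb P(W')=\tfrac12+\int|F_1-F_2|\,dF_1. \tag{12}
$$

The integral is the area between the P–P curve and the diagonal, which Schmid and Trede [16] used as a two-sample statistic.

### A.3 Propriety

*Proof of Theorem 1.* We first remove the horizon. If $T_{\max}<\infty$, replace each $T_i\ge T_{\max}$ by $T_{\max}+\varepsilon_i$, where the $\varepsilon_i$ are independent standard exponential variables. Given $Z_i$, the new time has a continuous distribution function $F_i$, equal to $1-S_i^*$ on $[0,T_{\max})$.

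This replacement leaves $\Delta_{12}$ unchanged, since all finite endpoints of spells are below $T_{\max}$. Now let $O$ be any open set, determined by $Z_1,Z_2$, with $O\cap(0,T_{\max})=O_{12}$. Then $h_O$, computed from the new times, differs from $h_{12}$ only when both original times are at least $T_{\max}$. On that event, $h_{12}=0$ and $h_O$ changes sign when $\varepsilon_1$ and $\varepsilon_2$ are exchanged. Hence $h_O$ and $h_{12}$ have the same conditional mean. The same holds for $h_{O^*}$ and $h^*_{12}$.

*Part 1.* Conditionally on $Z_1,Z_2$, Lemmas A2 and A3 give

$$
\mathbb E[h_{12}+\Delta_{12}\mid Z_1,Z_2]\le2\,\mathbb P(W\mid Z_1,Z_2)=\mathbb E[h^*_{12}\mid Z_1,Z_2].
$$

If there are no spells, the left side is zero and (9) holds with $R=\emptyset$. Taking expectations and using (1) and (5) gives $C^\sharp(S)\le C(S^*)$.

*Part 2.* For an ordered model the only possible endpoints are $0$ and $\infty$, so $\Delta_{12}=0$. For a calibrated model, condition on $S_1,S_2$. The endpoints, heights and weights are then fixed, and the residuals $r_1,r_2$ are independent with mean zero. Every term of (4) therefore has mean zero.

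*Part 3.* By (9), equality in part 1 implies $\mathbb P(W\setminus R\mid Z_1,Z_2)=0$ almost surely. Fix such covariates. Suppose that $F_1(t)>F_2(t)$ at some $t<T_{\max}$ outside $\bigcup_k[\alpha_k,\beta_k]$. Choose an open interval $J\ni t$, disjoint from that union, with $\inf_JF_1>\sup_JF_2$.

The event $\{T_1,T_2\in J,\ T_1<T_2\}$ is contained in $W\setminus R$. It has positive probability because the true curves are strictly decreasing. This is a contradiction. So every $t<T_{\max}$ with $S_1^*(t)<S_2^*(t)$ lies in a spell or is one of the finitely many endpoints. ∎

*Proof of Corollary 2.* *Part 1.* For ordered models the claim follows from parts 1 and 2 of Theorem 1.

Let $S$ be calibrated. Enumerate the positive rationals, and keep only the spells that contain one of the first $N$ of them. Define $h^{(N)}$ and $\Delta^{(N)}$ from this finite family. Lemma A2 applies to any finite family of spells, so the proof of Theorem 1 gives

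$$
\mathbb E[h^{(N)}]=\mathbb E[h^{(N)}+\Delta^{(N)}]\le\mathbb E[h^*_{12}].
$$

Since $|h^{(N)}|\le1$ and $h^{(N)}\to h_{12}$, the claim follows from (1).

*Part 2.* The first inequality restates part 1 of Theorem 1. For the second, let $\eta_i$ be the supremum in the definition of $\eta(S)$. Given $S_1,S_2$, the residuals of the two individuals are independent, with means bounded in absolute value by $\eta_1$ and $\eta_2$. The entries of $M$ sum to $m\le K$, so (4) gives

$$
\big|\mathbb E[\Delta_{12}\mid S_1,S_2]\big|\le K\big(2\eta_1+2\eta_2+4\eta_1\eta_2\big).
$$

Take expectations and use the independence of $\eta_1$ and $\eta_2$. ∎

### A.4 Uniqueness

*Proof of Theorem 3.* The pair $(1,2)$ has the single spell $(0,c)$, and the pair $(2,1)$ has the single spell $(c,\infty)$. By (8),

$$
\Delta_{12}=\Delta_{21}=I_{\{T_2\le c<T_1\}}-r_1(c)^2 .
$$

Adding this to the uncorrected credit $I_{\{T_1\le c,\,T_1<T_2\}}+I_{\{c<T_2<T_1\}}$ gives (6).

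We identify distribution functions with measures. Put $P_i=1-S_i$ and $a=P_1(c)=P_2(c)\in(0,1)$. Let $\mathcal P_i$ be the set of probability measures that are absolutely continuous with respect to $P_i$, and let $\mathcal P_i^a$ consist of those giving mass $a$ to $(0,c)$. The form

$$
d(F_1,F_2)=\iint(\kappa'-\kappa)\,dF_1\,dF_2
$$

is bilinear and continuous in total variation. By assumption,

$$
d(F_1,F_2)\le V(F_1,F_2)-\iint\kappa\,dF_1\,dF_2,\qquad d(P_1,P_2)=0. \tag{13}
$$

*Step 1: $d=0$ on $\mathcal P_1^a\times\mathcal P_2^a$.* Let $\nu_i$ be a signed measure with a bounded density with respect to $P_i$, compact support in $(0,c)\cup(c,\infty)$, and zero mass on each side of $c$. Its distribution function vanishes outside a compact set on which $|P_1-P_2|$ is bounded away from zero.

For all small $|u|$ and $|v|$, the distribution functions $P_1+u\nu_1$ and $P_2+v\nu_2$ therefore cross at the same time, at the same height and in the same direction as $P_1$ and $P_2$. So $\kappa$ is also their own corrected credit, and the upper bound in (13) is zero for them. Thus

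$$
u\,d(\nu_1,P_2)+v\,d(P_1,\nu_2)+uv\,d(\nu_1,\nu_2)\le0
$$

near the origin, which forces all three coefficients to vanish. For $F_i\in\mathcal P_i^a$, the difference $F_i-P_i$ is a limit in total variation of such measures $\nu_i$. This proves the claim.

*Step 2: a bound for separated distributions.* Let $J\subset(0,\infty)$ be a compact interval with $c$ in its interior. Suppose that $F_2$ is carried by $J$ and that $F_1$ gives $J$ no mass. Put $x=F_1(c)$.

Almost surely, $T_1<T_2$ if and only if $T_1\le c$. Hence (6) has mean $1-x(1-x)-(x-a)^2$. Also $\mathbb P(W)=x^2/2$ and $\mathbb P(W')=(1-x)^2/2$, so (12) gives $V=1-x(1-x)$. By (13),

$$
d(F_1,F_2)\le(x-a)^2. \tag{14}
$$

*Step 3: $d=0$ on $\mathcal P_1^a\times\mathcal P_2$.* Let $F_1\in\mathcal P_1^a$ give $J$ no mass. Choose $F_2^-,F_2^+\in\mathcal P_2$ carried by the parts of $J$ to the left and right of $c$. The affine function

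$$
y\mapsto d\big(F_1,\ yF_2^-+(1-y)F_2^+\big)
$$

is non-positive on $[0,1]$ by (14), and vanishes at $y=a$ by Step 1. It is therefore identically zero.

Any $F_2\in\mathcal P_2$ can be mixed with $F_2^-$ or $F_2^+$, with positive weight on $F_2$, to give a member of $\mathcal P_2^a$. Step 1 and linearity then give $d(F_1,F_2)=0$. As $J$ shrinks to $c$, the measures $F_1$ considered here become dense in $\mathcal P_1^a$.

*Step 4: $d=0$ on $\mathcal P_1\times\mathcal P_2$.* Let $F_2\in\mathcal P_2$ be carried by $J$. Choose $F_1^-,F_1^+\in\mathcal P_1$ carried to the left and right of $J$. The affine function

$$
x\mapsto d\big(xF_1^-+(1-x)F_1^+,\ F_2\big)
$$

vanishes at $x=a$ by Step 3, and is at most $(x-a)^2$ by (14). It is therefore identically zero. Mixing as in Step 3 gives $d(F_1,F_2)=0$ for every $F_1\in\mathcal P_1$. Letting $J$ increase to $(0,\infty)$ extends this to every $F_2\in\mathcal P_2$.

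Thus $\kappa'-\kappa$ integrates to zero, with respect to $P_1\otimes P_2$, over every measurable rectangle. It therefore vanishes almost everywhere. ∎

### A.5 Convergence of the Estimator

*Proof of Theorem 4.* Almost surely, $\widehat G_n\ge G(T_{\max}-)/2$ on $[0,T_{\max})$ for all large $n$. Hence $1/\widehat G_n\to1/G$ uniformly. There are at most $K$ spells, and the non-negative entries of $M$ sum to at most $K$. So replacing $\widehat G_n$ by $G$ changes $w_{ij}$ and $\widehat\Delta_{ij}$ by amounts that tend to zero uniformly in $i,j$. It suffices to treat the estimator with $G$ in place of $\widehat G_n$.

Condition on $Z_i,T_i,Z_j,T_j$. By (R1) and (R2), $w_{ij}$ has conditional mean $I_{\{T_i<T_j,\,T_i<T_{\max}\}}$. The residuals $\widehat r_i$ and $\widehat r_j$ are conditionally independent, with means $r_i$ and $r_j$. No term of (4) contains two residuals of the same individual, so $\widehat\Delta_{ij}$ has conditional mean $\Delta_{ij}$.

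After division by $n(n-1)$ and symmetrisation, each sum in $\widehat C_n^\sharp$ is a U-statistic with a bounded kernel. Such a statistic converges almost surely to its mean [17, Section 5.4]. The limits for $\sum w_{ij}$, for the numerator of $\widehat C^w_n$ and for $\sum\widehat\Delta_{ij}$ are respectively $\pi/2$, $\pi C(S)/2$ and $\mathbb E[\Delta_{12}]$. Therefore

$$
\widehat C_n^\sharp\to C(S)+\frac{\mathbb E[\Delta_{12}]}{\pi}=C^\sharp(S)\quad\text{a.s.}\qquad∎
$$
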